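# Superlinear Acceleration of Parallel Excitation with Random-Wave Coils

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parallel excitation in MRI asks for a short list of spatial frequencies, or spokes, from which $K$ coils can synthesize a uniform profile. We study how short the list can be when the coil sensitivities are independent Gaussian random waves in dimension $D=2$ or $3$, over a field of view $\kappa$ wavelengths across. Let $K=\kappa^{\alpha}$ with $0<\alpha<D-1$. Up to logarithmic factors, a coarse approximation takes $\kappa^{D-1}/K$ spokes, and Parallel Orthogonal Matching Pursuit finds one. An explicit set of about $\kappa^D/K^{D/(D-1)}$ spokes gives an error below every power of $\kappa$, so accurate pulses shorten like $K^2$ in two dimensions and $K^{3/2}$ in three. We prove this count optimal up to a factor $\kappa^{o(1)}$ when $\alpha\ge 2/3$ ($D=2$) or $\alpha\ge 6/5$ ($D=3$), and for every $\alpha$ when $D=2$ and the pulse energy is at most $\log\kappa$. For fixed $K$ and the same energy bound, the optimal squared error with $\kappa^b$ spokes tends to $1/(K+1)$ throughout $D-1<b<D$. The lower bounds allow off-grid spokes that depend on the coils, and assume that frequencies and energy are polynomially bounded in $\kappa$.**

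## I. Introduction

A parallel excitation pulse draws on two resources, coils and spokes. Given sensitivities $S_1,\dots,S_K$ and a region of interest $\Omega$, one seeks a set $\Lambda$ of $T$ frequencies and amplitudes $b_{\lambda,k}$ such that
$$\sum_{k=1}^K S_k(x)\sum_{\lambda\in\Lambda}b_{\lambda,k}\,e^{2\pi i\lambda\cdot x}\approx 1,\qquad x\in\Omega. \tag{1}$$
Every spoke lengthens the pulse, so $T$ should be small. Zelinski et al. [15], [16] attacked this problem by convex and greedy methods. Maleh, Yoon and Gilbert [12] called it parallel approximation and analyzed Parallel Orthogonal Matching Pursuit (POMP) under a coherence condition which, as they observe, fails for the dictionaries in (1).

Their guarantee compares POMP with the best $T$-spoke pulse without saying how good that pulse is. The same is true of later separation-free results for a single Fourier dictionary [4], [11], while multi-sensor compressed sensing [5] concerns recovery rather than synthesis. The usual rule in parallel transmission [9], [17] comes from counting unknowns: if every profile must be reachable, then $K$ coils shorten a pulse by a factor of at most $K$. To our knowledge, the number of spokes that (1) itself requires, as a function of the wavelength and of $K$, has not been determined in any wave model.

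We study this question in the standard model of a generic wave field, the Gaussian random wave [2]. A field of view $\kappa$ wavelengths across supports on the order of $W=\kappa^{D-1}$ wave modes (cf. [3]). We find two thresholds,
$$T_1=\frac{W}{K},\qquad T_2=T_1^{D/(D-1)}=\frac{\kappa^D}{K^{D/(D-1)}}.$$
Up to factors $\kappa^{o(1)}$, the picture for large arrays and polynomially bounded pulses is as follows. Nothing useful can be done with fewer than $T_1$ spokes. Between $T_1$ and $T_2$ the best squared error is $T_1/T$, and POMP attains it. At $T_2$ the error drops below every power of $\kappa$.

We first give two pulse designs and then prove three lower bounds. Section IV combines them and states the exact range in which each threshold is established.

## II. Two Pulse Designs

Let $D\in\{2,3\}$, let $Q=[-\frac12,\frac12]^D$ be the field of view, and let $\Omega$ be a fixed nonempty open set whose closure lies in the interior of $Q$. Write $e_\lambda(x)=e^{2\pi i\lambda\cdot x}$. We use $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the $L^2(Q)$ norm and for operator norms, and $\|f\|_\Omega^2=|\Omega|^{-1}\int_\Omega|f|^2$. Throughout, $\kappa$ is a large integer and $1\le K\le W$.

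Let $\sigma$ be the uniform probability measure on the sphere $|\theta|=\kappa$. Let $Y_1,Y_2,\dots$ be an orthonormal basis of $L^2(\sigma)$ consisting of spherical harmonics in order of degree.

**Definition 1.** *A* random-wave array *is $S=(S_1,\dots,S_K)$ with*
$$S_k=\sum_j g_{kj}h_j,\qquad h_j(x)=\int e_\theta(x)\overline{Y_j(\theta)}\,d\sigma(\theta),$$
*where the $g_{kj}$ are independent standard complex Gaussians.*

Each $S_k$ solves $\Delta S_k+(2\pi\kappa)^2S_k=0$. It is stationary, with real covariance $\mathbb E\,S_k(x)\overline{S_k(y)}=\rho(x-y)$, where $\rho(z)=\int e_\theta(z)\,d\sigma(\theta)$. This equals $J_0(2\pi\kappa|z|)$ for $D=2$ and $\sin(2\pi\kappa|z|)/(2\pi\kappa|z|)$ for $D=3$.

**Definition 2.** *A* pulse *with $T$ spokes is a function $p=\sum_{\lambda\in\Lambda}b_\lambda e_\lambda$, where $\Lambda\subset\mathbb R^D$, $|\Lambda|\le T$ and $b_\lambda\in\mathbb C^K$. With $S\cdot p=\sum_kS_kp_k$, its* error *and* energy *are*
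$$\operatorname{err}(p)=\|1-S\cdot p\|_\Omega^2,\qquad P(p)=\sum_\lambda|b_\lambda|^2.$$
*Fix any $A\ge2$. The pulse is* admissible *if $P(p)\le\kappa^A$ and $|\lambda|\le\kappa^A$ for all $\lambda\in\Lambda$.*

Thus err is the square of the NRMSE plotted in [12], with pixel sums replaced by integrals. Constants $C,c>0$ may depend on $D,\Omega,A$, but not on $\kappa,K,T$. "With high probability" means with probability tending to one as $\kappa\to\infty$, where $K$ and $T$ may depend on $\kappa$.

The formulas for $\rho$ give
$$|\rho(z)|\le C(1+\kappa|z|)^{-(D-1)/2}. \tag{2}$$
For $f\in L^2(Q)$ and any finite positive measure $\nu$,
$$\int|\hat f|^2d\nu\le C\|f\|^2\sup_\xi\nu(B(\xi,1)). \tag{3}$$
Indeed, if $\varphi\in C_c^\infty$ equals one on $Q$, then $\hat f=\hat f*\hat\varphi$, so $|\hat f|^2\le C|\hat f|^2*|\hat\varphi|$. Taking $\nu=\sigma$ and then using duality, we get
$$\mathbb E\Big|\int_QS_kf\Big|^2\le\frac{C\|f\|^2}{W},\qquad\Big\|\sum_ja_jh_j\Big\|^2\le\frac{C|a|^2}{W}. \tag{4}$$

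We also use three standard facts about independent standard complex Gaussians $g_i$.

- **(G1)** If $F$ is real and $L$-Lipschitz in $(g_i)$, then each tail of $F-\mathbb EF$ at level $t$ has probability at most $e^{-ct^2/L^2}$ [10].
- **(G2)** A Hilbert-space-valued polynomial $X$ of degree $j$ in $(g_i)$ satisfies $(\mathbb E|X|^m)^{1/m}\le m^{j/2}(\mathbb E|X|^2)^{1/2}$ for $m\ge2$ [8].
- **(G3)** If $X=\sum g_iX_i$ maps an $n$-dimensional Hilbert space into a Hilbert space, then $\mathbb E\|X\|^2\le C\log(2n)\max\{\|\mathbb EX^*X\|,\|\mathbb EXX^*\|\}$.

The last is the noncommutative Khintchine inequality [14, §9.8] in the Schatten class of order $2\lceil\log 2n\rceil$. The dimension of the range does not enter, because both expectations have trace at most $n\|\mathbb EX^*X\|$.

### A. Local plane wave synthesis

On a patch $R$ wavelengths across, a wave has only about $R^{D-1}$ degrees of freedom. Hence $K$ coils can imitate a plane wave on a patch with $R\approx K^{1/(D-1)}$, and one spoke removes the phase of that wave. Further spokes are needed only to change the coil weights from patch to patch, and there are about $T_2$ patches. Gluing local wave expansions in this way is the idea behind the partition of unity method of Melenk and Babuška [13].

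For $0<s\le1$ and $\ell\ge1$ we need a $\mathbb Z^D$-periodic trigonometric polynomial $\psi_{s,\ell}\ge0$ with the following properties: it has integral one over $Q$, degree at most $C\ell/s$ in each variable, and mass at most $e^{-\ell}$ in $Q\setminus B(0,s)$.

To construct it, put $N=\lceil 8/s\rceil$, $j=\lceil\ell\rceil+1$ and $F(t)=(\sin\pi Nt/(N\sin\pi t))^{2j}$. Then $F\ge(2/\pi)^{2j}$ for $|t|\le1/(2N)$, and $F\le(2N|t|)^{-2j}$ for $|t|\le1/2$. So the fraction of its mass on $s/2\le|t|\le1/2$ is at most $9(\pi/16)^{2j}$. The normalized product of $D$ copies of $F$ is the required kernel.

> **Algorithm: Local Plane Wave Synthesis**
>
> Inputs: Sensitivities $S$ with $K\ge2$, accuracy parameter $\ell\ge1$.
> Output: A pulse $p$.
>
> 1. Let $n\ge0$ be the largest integer such that the number $m$ of harmonics of degree at most $n$ satisfies $m\le K/2$.
> 2. Set $\theta_0=(\kappa,0,\dots,0)$ and $s=\min\{(n+1)/(2\pi e^2\kappa),\ \operatorname{dist}(\Omega,\partial Q)\}$.
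> 3. For $y\in Q$, expand $S_k(y+z)=\sum_jg_{kj}(y)h_j(z)$. Let $a(y)\in\mathbb C^K$ be the least-norm solution of $\sum_kg_{kj}(y)a_k=Y_j(\theta_0)$, $1\le j\le m$.
> 4. Return $p(x)=\int_Q\psi_{s,\ell}(x-y)\,e_{-\theta_0}(x-y)\,a(y)\,dy$.

Fig. 1. Pseudocode for Local Plane Wave Synthesis.

The $h_j$ are nonzero and mutually orthogonal on any ball centered at the origin, so the coefficients in step 3 are determined by $S$.

**Proposition 1.** *Let $2\le K\le W$ and $\ell\ge1$. The spokes of the pulse in Fig. 1 lie in a cube of at most $C\ell^DT_2$ integer points, which is centered at $-\theta_0$ and does not depend on $S$. Moreover,*
$$\mathbb E\,P(p)\le1,\qquad\mathbb E\operatorname{err}(p)\le3K\big(e^{-\ell}+e^{-cK^{1/(D-1)}}\big).$$

*Proof:* We have $m=2n+1$ for $D=2$ and $m=(n+1)^2$ for $D=3$. Hence $n+1\ge cK^{1/(D-1)}$. Since $K\le W$, also $s\ge cK^{1/(D-1)}/\kappa=cT_2^{-1/D}$. The claim about the spokes follows from the degree of $\psi=\psi_{s,\ell}$.

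By stationarity it is enough to analyze step 3 at $y=0$. Write $a=a(0)$. An $m\times K$ standard complex Gaussian matrix $G$ satisfies $\mathbb E(GG^*)^{-1}=I/(K-m)$, and rotation invariance gives $\sum_{j\le m}|Y_j(\theta_0)|^2=m$. Therefore
$$\mathbb E|a|^2=\frac m{K-m}\le1.$$
Parseval's identity and Young's inequality on the torus give $P(p)\le\int_Q|a(y)|^2dy$, which proves the energy bound.

Now fix $z$ and put $f_z(\theta)=e_\theta(z)$, so that $h_j(z)=\langle f_z,Y_j\rangle$. Let $\Pi$ be the projection of $L^2(\sigma)$ onto the polynomials of degree at most $n$. The equations defining $a$ give
$$S(z)\cdot a=(\Pi f_z)(\theta_0)+\sum_{j>m}h_j(z)\sum_kg_{kj}a_k. \tag{5}$$
Using either the Taylor polynomial of the exponential or the zero polynomial, we can approximate $f_z$ uniformly on the sphere, in degree at most $n$, to within
$$t(z)=\min\Big\{1,\Big(\frac{2\pi e\kappa|z|}{n+1}\Big)^{n+1}\Big\}.$$
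So the first term of (5) differs from $e_{\theta_0}(z)$ by at most $(\sqrt m+1)t(z)$. The Gaussians with $j>m$ are independent of $a$. The second term therefore has mean zero and variance at most $\mathbb E|a|^2\,t(z)^2\le t(z)^2$. Since $(\sqrt m+1)^2+1\le3K$, stationarity yields
$$\mathbb E\,|e_{-\theta_0}(x-y)\,S(x)\cdot a(y)-1|^2\le3K\,t(x-y)^2$$
for all $x,y$. By Jensen's inequality,
$$\mathbb E|S(x)\cdot p(x)-1|^2\le3K\int_Q\psi(x-y)\,t(x-y)^2dy.$$
If $x\in\Omega$, then $B(x,s)\subset Q$. On this ball $t(x-y)\le e^{-(n+1)}$, and the rest of $Q$ has weight at most $e^{-\ell}$. Averaging over $x\in\Omega$ completes the proof. ∎

*Remark 1.* Proposition 1 is informative only for large $K$. For any $K\ge1$ and $0<\varepsilon<1$, expected error $\varepsilon$ can be reached with $C_\varepsilon\kappa^D$ spokes and energy at most $C_\varepsilon$. To see this, put $\eta=\varepsilon/3$, $G=|S(y)|^2$ and $a(y)=\overline{S(y)}/(G+\eta)$, so that $|a|^2\le1/\eta$. With $\rho=\rho(x-y)$,
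$$\mathbb E|1-S(x)\cdot a(y)|^2=\mathbb E\Big(1-\frac{\rho G}{G+\eta}\Big)^2+(1-\rho^2)\,\mathbb E|a|^2.$$
This never exceeds $4+1/\eta$. At $\rho=1$ it is at most $\eta$, because $G\ge|S_1(y)|^2$ and the latter has density at most one. Hence it is at most $2\eta$ when $|x-y|<s=c_\varepsilon/\kappa$. Now take $p(x)=\int_Q\psi_{s,\ell}(x-y)a(y)\,dy$ with $\ell$ large in terms of $\varepsilon$, and apply Jensen's inequality as before.

### B. The greedy design

We run POMP [12] on the candidates $\lambda\in\mathbb Z^D$ with $|\lambda|\le2\kappa$, allowing a Tikhonov parameter $0\le\tau\le1$. Start from $p=0$. Each iteration adds an unused candidate that maximizes
$$\sum_k|\langle1-S\cdot p,\ S_ke_\lambda\rangle_\Omega|,$$
and then minimizes $J=\operatorname{err}(p)+\tau P(p)$ over the chosen spokes. The choice $\tau=0$ is the algorithm of [12]. For $\tau>0$ we have $P(p)\le1/\tau$, since $J\le1$.

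**Proposition 2.** *After $T\le\kappa^D$ iterations,*
$$\mathbb E\,[\operatorname{err}(p)+\tau P(p)]\le\frac{1+\tau}{K+1}+C\log(2K)\,\frac{T_1}{T}.$$

*Proof:* We apply the greedy argument of Barron et al. [1], comparing with the phase-conjugate pulse familiar from time reversal [6].

Append to each atom $S_ke_\lambda$ its own extra coordinate of size $\sqrt\tau$. The cost $J_t$ after $t$ steps is then the squared norm of an orthogonal projection residual. Correlations with unused atoms are unchanged, and those with used atoms vanish.

Let $v\in\mathbb C^K$ be the correlation vector of the next selected spoke. Consider any pulse on the candidates, with amplitudes $b_\lambda$ and cost $J_*$, and put $B=\sqrt K\sum_\lambda\|b_\lambda\|_\infty$. Since $J_t$ is the inner product of the residual with the target,
$$J_t\le\|v\|_1\sum_\lambda\|b_\lambda\|_\infty+\sqrt{J_tJ_*}\le B|v|+\tfrac12(J_t+J_*).$$
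With $\mu=\sup_{|a|=1}\|S\cdot a\|_\Omega^2$, the next iteration lowers the cost by at least $|v|^2/(\mu+1)$. So, while $J_t-J_*$ stays positive, its reciprocal grows by at least $1/(4B^2(\mu+1))$ per step. Thus
$$J_T\le J_*+4B^2(\mu+1)/T. \tag{6}$$
For a fixed unit vector $a$, the variable $\|S\cdot a\|_\Omega$ has mean at most one and is $CW^{-1/2}$-Lipschitz by (4). Applying (G1) on a $\frac12$-net of $5^{2K}$ points, and using $K\le W$, gives $\mathbb E\mu^2\le C$.

Choose a smooth $0\le\chi\le1$, supported in the interior of $Q$ and equal to one on $\Omega$. Let $b_\lambda$ be the Fourier coefficients of $\chi\overline S/(K+1)$. Then $\mathbb E\sum|b_\lambda|^2\le1/(K+1)$. The full series produces the profile $|S|^2/(K+1)$ on $\Omega$. Since $\mathbb E|S|^2=K$ and $\mathbb E|S|^4=K(K+1)$, its expected error is $1/(K+1)$.

The entries of $(K+1)b_\lambda$ are Gaussian with variance
$$s_\lambda^2=\int|\hat\chi(\lambda+\theta)|^2d\sigma(\theta)\le C_jW^{-1}\big(1+\big||\lambda|-\kappa\big|\big)^{-j}$$
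for every $j$. Hence $\sum s_\lambda\le C\sqrt W$, and Minkowski's inequality gives $(\mathbb EB^4)^{1/2}\le CT_1\log(2K)$. The same decay shows that discarding the terms with $|\lambda|>2\kappa$ raises the expected error by at most $C\kappa^{-10}\le CT_1/T$. Take expectations in (6) and use the Cauchy–Schwarz inequality. ∎

## III. Lower Bounds

Each bound in this section holds for all the pulses in question simultaneously, so both spokes and amplitudes may depend on $S$.

### A. Below the first threshold

**Proposition 3.** *With high probability, every admissible pulse with $T$ spokes satisfies*
$$\operatorname{err}(p)\ge1-C\sqrt{T\log\kappa/T_1}.$$

*Proof:* We may assume $T\le T_1$. For $r\ge0$ and $z\in\mathbb C$, define
$$f_r(z)=\begin{cases}1-2r\operatorname{Re}z,&r\le4,\\ \min\{2,(4|z|-1)_+^2\},&r>4.\end{cases}$$
Then $f_r(z)\le|1-rz|^2$, and $f_r$ is $12$-Lipschitz. Its mean under a standard complex Gaussian is at least one. In the second case this holds because $2\exp(-(1+\sqrt2)^2/16)>1$.

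Fix a deterministic pulse and write $p(x)=r(x)\omega(x)$ with $r\ge0$ and $|\omega(x)|=1$. Each $S(x)\cdot\omega(x)$ is a standard complex Gaussian. Therefore
$$F=\frac1{|\Omega|}\int_\Omega f_{r(x)}(S(x)\cdot\omega(x))\,dx$$
satisfies $F\le\operatorname{err}(p)$ and $\mathbb EF\ge1$. By (4), $F$ is $CW^{-1/2}$-Lipschitz, however large $p$ may be. So (G1) gives
$$\Pr\{\operatorname{err}(p)<1-t\}\le e^{-ct^2W}.$$

An admissible pulse has $(2K+D)T$ polynomially bounded real parameters. Rounding them gives a family of at most $\exp(CKT\log\kappa)$ pulses that approximates every admissible pulse to within $\kappa^{-10}$, uniformly on $Q$. Markov's inequality gives $\|S\|\le\kappa^2$ with high probability, and then rounding changes $\sqrt{\operatorname{err}}$ by at most $C\kappa^{-8}$. A union bound finishes the proof. ∎

### B. Between the thresholds

When $KT$ exceeds $W$, the preceding union bound fails, and the coils can add coherently at some output frequencies. We will project away those directions and show that the coils cannot cancel one another in the remaining ones. We first need a lemma whose proof uses the iterated Khintchine argument of Haagerup and Pisier [7].

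**Lemma 1.** *Let $X=\sum g_iX_i$ have an $n$-dimensional domain, and let $\eta\le1$. Suppose that $\|\mathbb EX^*X\|\le1$, that $\|\mathbb EXX^*\|\le\eta$, and that $\|\sum a_iX_i\|_{HS}^2\le\eta|a|^2$ for all $a\in\ell_2$. Then*
$$\mathbb E\|X^*X-\mathbb EX^*X\|\le C\sqrt\eta\,\log(2n).$$

*Proof:* Let $X'$ be an independent copy of $X$. Then $X_\pm=(X\pm X')/\sqrt2$ are also independent copies, and $X^*X-X'^*X'=X_+^*X_-+X_-^*X_+$. By Jensen's inequality, the quantity to be bounded is at most $2\,\mathbb E\|X^*X'\|$.

Let $R$ be the column of operators $(X^*X_j)_j$. Applying (G3) conditionally on $X$ gives
$$\mathbb E\|X^*X'\|^2\le C\log(2n)\big(\eta\,\mathbb E\|X\|^2+\mathbb E\|R\|^2\big). \tag{7}$$
Also by (G3), $\mathbb E\|X\|^2\le C\log(2n)$.

The operator $R$ is itself a Gaussian series, and $\mathbb ER^*R=\sum_jX_j^*(\mathbb EXX^*)X_j\preceq\eta I$. To bound $\mathbb ERR^*$, take a unit vector $v=(v_j)$. Let $u,u'$ run over an orthonormal basis of the domain, and put $N_u=\sum_j(X_ju)v_j^*$. Using the Hilbert–Schmidt hypothesis, first in dual form and then directly, we obtain
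$$\begin{aligned}\mathbb E|R^*v|^2&=\sum_u\sum_i|\langle X_i,N_u\rangle_{HS}|^2\le\eta\sum_u\|N_u\|_{HS}^2\\&=\eta\sum_{u'}\Big\|\sum_j(v_j^*u')X_j\Big\|_{HS}^2\le\eta^2.\end{aligned}$$
So (G3) gives $\mathbb E\|R\|^2\le C\eta\log(2n)$. Substituting in (7) proves the lemma. ∎

**Lemma 2.** *Fix $\chi\in L^2(Q)$, and suppose that $(K+M)M^{1-1/D}\le W/\log^4\kappa$. With high probability, every pulse $q$ with $M$ spokes in $\mathbb Z^D\cap B(0,2\kappa^A)$ satisfies*
$$\|\chi-S\cdot q\|\ge\tfrac12\|q\|.$$

*Proof:* Fix a set $\Gamma$ of $M$ such frequencies. Let $U\subset L^2(Q)$ be the span of the corresponding exponentials. The projection $\Pi_U$ has kernel $F_\Gamma(x-y)$, where $F_\Gamma=\sum_{\lambda\in\Gamma}e_\lambda$. The positive operator $\Sigma=\mathbb E[S_1\Pi_U\overline{S_1}]$ has kernel $\rho(x-y)F_\Gamma(x-y)$. For a unit vector $v\in U$, Young's inequality and (2) give
$$\begin{aligned}\mathbb E\langle\Sigma S_1v,S_1v\rangle&=\iint_{Q\times Q}\rho(x-y)^2F_\Gamma(x-y)\,v(y)\overline{v(x)}\,dx\,dy\\&\le\frac CW\int_{2Q}|z|^{1-D}|F_\Gamma(z)|\,dz.\end{aligned}$$
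On $|z|\le M^{-1/D}$ use $|F_\Gamma|\le M$. Elsewhere use the Cauchy–Schwarz inequality and $\int_{2Q}|F_\Gamma|^2=2^DM$. For a suitable constant $C$, this yields
$$\mathbb E\langle\Sigma S_1v,S_1v\rangle\le\frac L4,\qquad L:=\frac{CM^{1-1/D}\sqrt{\log\kappa}}{W}. \tag{8}$$
By hypothesis, $\eta:=(K+M)L\le C\log^{-7/2}\kappa$.

Let $H_0$ be the spectral subspace of $\Sigma$ for $[0,L]$, and let $\Theta$ project onto $H_0\cap\chi^\perp$. Define $Z_k:U\to L^2(Q)$ by $Z_kv=\Theta(S_kv)$. Then $\mathbb EZ_kZ_k^*=\Theta\Sigma\Theta\preceq LI$. For unit vectors $v\in U$ and $w\in H_0$ we also have
$$\mathbb E|\langle S_kv,w\rangle|^2\le\langle\Sigma w,w\rangle\le L. \tag{9}$$
Now $\mathbb E\|S_kv\|^2=1$. By (8), at most $1/4$ of this lies in $H_0^\perp$. Passing from $H_0$ to $H_0\cap\chi^\perp$ removes at most one dimension, which costs at most $L\le1/4$ by (9). Hence $\frac12I\preceq\mathbb EZ_k^*Z_k\preceq I$.

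Let $X=[Z_1|\cdots|Z_K]$, acting on $U^K$. By independence,
$$\tfrac12I\preceq\mathbb EX^*X\preceq I,\qquad\mathbb EXX^*\preceq KL\,I.$$
Write $X(a)$ for this operator with the $g_{kj}$ replaced by numbers $a_{kj}$. By (9) and the Cauchy–Schwarz inequality, its $k$th block has squared norm at most $L\sum_j|a_{kj}|^2$. Each block has $M$ columns, so
$$\|X(a)\|^2\le L|a|^2,\qquad\|X(a)\|_{HS}^2\le ML|a|^2.$$
Lemma 1 therefore applies with $n=KM$, and gives $\mathbb E\|X^*X-\mathbb EX^*X\|=o(1)$ uniformly in $\Gamma$.

It follows that the least singular value of $X$ has mean at least $2^{-1/2}-o(1)$. It is $\sqrt L$-Lipschitz, so by (G1) it falls below $1/2$ with probability at most
$$e^{-c/L}\le\exp(-cM\log^{7/2}\kappa).$$
There are at most $\exp(CM\log\kappa)$ choices of $\Gamma$, so with high probability this happens for none of them. Since $\Theta\chi=0$, we conclude that $\|\chi-S\cdot q\|\ge\|Xq\|\ge\frac12\|q\|$. ∎

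**Proposition 4.** *Fix $0<\delta<1$, and suppose that $(K+T)T^{1-1/D}\le W\kappa^{-\delta}$. With high probability, every admissible pulse with $T$ spokes satisfies*
$$\operatorname{err}(p)\ge\kappa^{-\delta}\min\{1,\,T_1/T\}.$$

*Proof:* Fix a nonzero $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. Given an admissible $p$, let $q$ be the part of the Fourier series of $\chi p$ with frequencies within distance $\kappa^{\delta/(4D)}$ of $\Lambda$. It has at most $M=\lceil CT\kappa^{\delta/4}\rceil$ spokes, and this $M$ satisfies the hypothesis of Lemma 2 for large $\kappa$.

Since $\hat\chi$ decays faster than every power and $\sum|b_\lambda|\le\sqrt{T\kappa^A}$, we have $\sup_Q|\chi p-q|\le\kappa^{-10}$ for large $\kappa$. Put $h=\chi-S\cdot q$. On the event $\|S\|\le\kappa^2$ and the event of Lemma 2,
$$\|h\|\le\sqrt{\operatorname{err}(p)}+\kappa^{-8},\qquad\|q\|\le2\|h\|.$$

By (4) and a union bound, with high probability $|\int_QS_ke_\lambda|\le C\sqrt{\log\kappa/W}$ for all $k$ and all integer $|\lambda|\le2\kappa^A$. Therefore
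$$\int_Q\chi=\int_Qh+\int_QS\cdot q\le\|h\|+C\|q\|\sqrt{KM\log\kappa/W}.$$
The left side is a positive constant, so
$$\|h\|^2\ge\frac{c\,\kappa^{-\delta/4}}{\log\kappa}\min\{1,T_1/T\}.$$
Since $T_1/T\ge\kappa^{-2}$, the term $\kappa^{-8}$ is negligible, and the claim follows. ∎

### C. The floor at $1/(K+1)$

The constant in Proposition 2 cannot be improved unless the product of pulse length and energy is large.

**Proposition 5.** *Suppose that $K=o(W)$ and $K^2TP_0=o(\kappa^D/\log^4\kappa)$. With high probability, every admissible pulse with $T$ spokes and energy at most $P_0$ satisfies*
$$\operatorname{err}(p)\ge\frac{1-o(1)}{K+1}.$$

*Proof:* We test the residual against $u=1-|S|^2/(K+1)$. Let $u_\Omega$ be the average of $u$ over $\Omega$, and put $V(\lambda)=|\Omega|^{-1}\int_\Omega uSe_\lambda\in\mathbb C^K$. By the Cauchy–Schwarz inequality,
$$\|u\|_\Omega\sqrt{\operatorname{err}(p)}\ge u_\Omega-\sqrt{TP_0}\sup_{|\lambda|\le\kappa^A}|V(\lambda)|. \tag{10}$$

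At every point, $\mathbb Eu=\mathbb Eu^2=1/(K+1)$. The covariance of $u$ is $K\rho^2/(K+1)^2$, so (2) gives $\operatorname{Var}u_\Omega\le C/(KW)=o(K^{-2})$. By the Hermite expansion [8], the covariance of $u^2$ is at most $|\rho|\operatorname{Var}(u^2)$, which is at most $C|\rho|K^{-2}$ by (G2). Hence, with high probability, both $u_\Omega$ and $\|u\|_\Omega^2$ equal $(1+o(1))/(K+1)$.

The reason for this choice of $u$ is that $uS_k$ has no linear Hermite component:
$$-(K+1)uS_k=(|S_k|^2-2)S_k+\sum_{l\ne k}(|S_l|^2-1)S_k.$$
By Wick's formula, the summands are mutually uncorrelated fields. The first has covariance $2\rho^3$ and each of the others has covariance $\rho^3$. So $uS_k$ has covariance $\rho^3/(K+1)$. We claim that
$$\mathbb E|V(\lambda)|^2\le C\kappa^{-D}\log\kappa\qquad\text{for all }\lambda. \tag{11}$$

For $D=3$, integrate $|\rho|^3$ using (2). For $D=2$, by (3) it suffices to bound $\sigma^{*3}(B(\xi,1))$ for every $\xi$. The measure $\sigma*\sigma$ has density $(\pi^2|\zeta|\sqrt{4\kappa^2-|\zeta|^2})^{-1}$ on $|\zeta|<2\kappa$. If $|\xi|\le\kappa/2$, this density is at most $C\kappa^{-2}$ on $B(\xi-\theta,1)$ for every $|\theta|=\kappa$, which gives the bound. If $|\xi|>\kappa/2$, majorize the indicator of the ball by a Gaussian to get
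$$\begin{aligned}\sigma^{*3}(B(\xi,1))&\le C\int_0^\infty e^{-\pi r^2}J_0(2\pi\kappa r)^3J_0(2\pi|\xi|r)\,r\,dr\\&\le C\int_0^\infty\frac{e^{-\pi r^2}\,r\,dr}{(1+\kappa r)^2}\le C\kappa^{-2}\log\kappa.\end{aligned}$$
This proves (11).

The function $V$ is Lipschitz with constant $C\|uS\|_\Omega$, which is at most $\kappa$ with high probability. Apply (G2), with degree three and $m=C\log\kappa$, at each point of a $\kappa^{-3}$-net of the ball $|\lambda|\le\kappa^A$. With high probability,
$$\sup_{|\lambda|\le\kappa^A}|V(\lambda)|\le C\kappa^{-D/2}\log^2\kappa.$$
The last term in (10) is then $o(1/K)$, which proves the proposition. ∎

## IV. Pulse Length in Parallel Excitation

We can now count spokes. All statements below concern random-wave arrays and admissible pulses.

**Proposition 6.** *Let $K=\kappa^{\alpha+o(1)}$ with $0<\alpha<D-1$, and fix $\beta>\alpha$. The following hold with high probability.*

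1. *The least number of spokes giving error at most $1/2$ lies between $T_1/\log^2\kappa$ and $T_1\log^2\kappa$. POMP attains the upper bound.*
2. *Suppose that $\alpha\ge D(D-1)/(2D-1)$. Then the least number of spokes giving error at most $\kappa^{-\beta}$ is $T_2\kappa^{o(1)}$. If $T_1\le T\le T_2\kappa^{-\varepsilon}$ for a fixed $\varepsilon>0$, the least error with $T$ spokes is $\kappa^{o(1)}T_1/T$, and POMP attains it up to a factor $\kappa^{o(1)}$.*
3. *Suppose that $D=2$. Among pulses of energy at most $\log\kappa$, the least number of spokes giving error at most $\kappa^{-\beta}$ is $T_2\kappa^{o(1)}$ for every $0<\alpha<1$.*

*Proof:* The upper bounds involving POMP follow from Proposition 2 and Markov's inequality. We take $\tau=1$ to ensure admissibility, and note that $1/(K+1)\le T_1/T$ when $T\le W$. Proposition 1 with $\ell=\log^2\kappa$ gives $T_2\kappa^{o(1)}$ spokes and, with high probability, energy at most $\log\kappa$ and error at most $\kappa^{-\beta}$.

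The lower bound in part 1 is Proposition 3. In part 2, the condition on $\alpha$ says that $T_2\le K\kappa^{o(1)}$. If $T_1\le T\le T_2\kappa^{-\varepsilon}$, then $T\le K$ for large $\kappa$, and
$$(K+T)T^{1-1/D}\le2KT_1\kappa^{-\varepsilon/2}=2W\kappa^{-\varepsilon/2}.$$
So Proposition 4 applies with every sufficiently small $\delta$, and the error is at least $\kappa^{-\delta}T_1/T$. For small $\delta$ this is at least $\kappa^{-\delta}W/K^2\ge1/K>\kappa^{-\beta}$.

In part 3 we have $T_2=\kappa^2/K^2$. Proposition 5 applies whenever $T\le T_2\kappa^{-\varepsilon}$ and $P_0=\log\kappa$, and again the error exceeds $\kappa^{-\beta}$. ∎

| Target error | $D=2$ | $D=3$ |
|---|---|---|
| $1/2$ | $\kappa/K$ | $\kappa^2/K$ |
| $\kappa^{-\beta}$, $\beta>\alpha$ | $\kappa^2/K^2$ | $\kappa^3/K^{3/2}$ |

TABLE I. Sufficient numbers of spokes, up to logarithmic factors. They are optimal up to $\kappa^{o(1)}$ in the ranges of Proposition 6.

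For an array of fixed size, the error instead has a long plateau.

**Proposition 7.** *Fix $K$, let $T=\lfloor\kappa^b\rfloor$, and consider the least error among admissible pulses with $T$ spokes and energy at most $\log\kappa$. It converges in probability to $1$ if $0<b<D-1$, to $1/(K+1)$ if $D-1<b<D$, and to $0$ if $b>D$. In the first two cases, the error of POMP with $\tau=1/\log\kappa$ has the same limit.*

*Proof:* This version of POMP has error at most one and energy at most $\log\kappa$, so the first case follows from Proposition 3. In the second case, Proposition 5 gives the lower bound with high probability and Proposition 2 gives a matching bound on the mean. Together they imply convergence in probability. The third case follows from Remark 1. ∎

Thus, within this energy budget, a fixed array needs $\kappa^{D-o(1)}$ spokes for an accurate profile, and $K=\kappa^\alpha$ coils reduce that count by a factor of about $K^{D/(D-1)}$. This is consistent with the usual $K$-fold limit, which assumes that every profile must be reachable.

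The model is an idealization. It ignores absorption and coupling between coils. The case $D=2$ describes fields that are constant along the scanner axis, not a slice through a three-dimensional random wave. The results are also asymptotic, whereas in present scanners $\kappa$ is only a few units.

## V. Conclusion

For random-wave sensitivities, coils and spokes trade evenly when a coarse profile is enough, and POMP is then nearly optimal without any coherence hypothesis. For accurate profiles the gain from additional coils is superlinear. It is achieved by a fixed cluster of spokes centered on the sphere $|\lambda|=\kappa$ rather than at the origin of $k$-space.

Two questions remain open. We have not proved that $T_2$ is optimal for $K$ below $\kappa^{6/5}$ in three dimensions, or for $K$ below $\kappa^{2/3}$ in two dimensions when the energy may be polynomially large. We also do not know whether POMP or convex relaxation finds an accurate pulse with close to $T_2$ spokes.
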